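# Boundary Homogenization for Synaptic Molecular Communication With Reversible Binding to Saturable Receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a chemical synapse, a message is read by receptors that bind neurotransmitters reversibly and one at a time. Channel models replace these receptors by a homogeneous surface with a fitted association coefficient and the unchanged dissociation rate. In this paper, we derive the homogenized channel from the particle system. We consider a fixed cuboid cleft with presynaptic re-uptake, $M$ separated disc receptors of radius $r$ with a bounded limiting density, and a bounded number of releases of $O(M)$ molecules with bounded spatial profiles. A dissociating molecule restarts uniformly on its receptor. We prove that the number of bound receptors follows a diffusion equation with a Langmuir boundary condition in which *both* rate constants are multiplied by one escape probability. The mean absolute error is $O(M^{59/60})$, up to a factor that is logarithmic in $M$, the affinity, and the last release time. It is otherwise uniform in time, in $r$, and in both rate constants, so it covers finite coverage and arbitrarily fast binding. For uniformly distributed receptors, fixed affinity, and releases of order $M$ within a bounded time, the customary model is asymptotically correct for all binding speeds if and only if $Mr\to\infty$. For a square receptor array and one molecule released uniformly over a plane, we obtain the impulse response with error $O(M^{-3/2})$.

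## I. Introduction

Molecular communication (MC) uses molecules as carriers of information, and the chemical synapse is one of its best studied natural examples. The presynaptic neuron releases neurotransmitters, which diffuse across the synaptic cleft and bind to postsynaptic receptors. Re-uptake then clears the cleft. A molecule that dissociates from a receptor may bind many more times before it is removed. This rebinding lengthens the received signal and causes inter-symbol interference (ISI).

Lotter, Ahmadzadeh, and Schober [1] derived the channel impulse response (CIR) of this system under two assumptions on the binding process. First, receptors never saturate. Second, they can be replaced by a homogeneous surface with an effective association coefficient and the *intrinsic* dissociation rate. The second step is called boundary homogenization. It is pointed out in [1] that its validity for reversible reactions is unclear, and the coefficient is fitted to simulated steady states. The later model [2] adds saturation but keeps this assumption.

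For irreversible binding, homogenization goes back to Berg and Purcell [3] and was refined in [4], [5]. Recent matched asymptotic expansions treat partially reactive receptors at small coverage [6], [7]. In these works, molecules move independently. Physical chemistry predicts that diffusion reduces the association and dissociation rates by a common factor [8], [9]. Handy and Lawley [10] formulated a homogenized model with receptor occupancy and checked it by simulation.

Rigorous many-particle limits are known for reactions in the bulk under a dilute scaling, in which a particle meets a bounded number of partners per unit time [11], [12]. Particles coupled through a spatially homogeneous reactive boundary are studied in [13], [14], and fast binding limits of deterministic receptor models in [15]. None of these settings contains the synapse simulated in [1], where receptors cover 40% of the membrane. At fixed coverage, the number of receptors that a molecule meets grows with the size of the array. We are not aware of a derivation of the homogenized channel from individual saturable receptors in this regime.

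This paper provides such a derivation, together with two complements.

1. Under assumptions B1–B3 below, we bound the distance between the random received signal and a deterministic model without fitted parameters (Proposition 1). One estimate covers sparse and dense receptors, slow and fast binding, and all times. The rate constants enter it only through the logarithm of the affinity.
2. For one molecule, a square receptor array, and a laterally uniform release, we show that the CIR formula of [1] is accurate to third order in the receptor spacing, provided that both rate constants are rescaled (Proposition 2).
3. For uniformly distributed receptors and fixed affinity, we determine when the dissociation rate may be left unchanged (Proposition 3).

The form of the rescaling is the one expected from [8], [9]. What is new is its proof for the interacting system and the uniformity of the error. The main tool is a passivity inequality for Langmuir kinetics (Lemma 3), which replaces the usual Gronwall argument and its dependence on the reaction speed. We combine it with established techniques: capacitary correctors as in [12], entropy production [16], monotonicity in $H^{-1}$ [17], storage functions [18], and monotone coupling [19].

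Section II describes the particle system and the homogenized channel. Section III states the two approximation results, Section IV examines steady-state calibration, and Section V concludes. The proofs are in the Appendix.

## II. System Model

### A. Geometry and Assumptions

The cleft is $\Omega=(0,a)\times S$, where $S$ is a rectangle. Its points are $X=(x,y)$ with $y\in S$. We choose units in which the area of $S$ and the diffusion coefficient equal $1$. We identify $S$ with the postsynaptic face $x=a$ and write $S_0$ for the presynaptic face $x=0$. The layer of width $\varepsilon$ next to $S$ is $\Omega_\varepsilon=\{X\in\Omega:x>a-\varepsilon\}$.

The receptors are discs $\Gamma_1,\dots,\Gamma_M\subset S$ with centers $y_j$ and radius $r$. Their coverage is $\rho=M\pi r^2$, and their typical spacing is $\ell=M^{-1/2}$. We fix $c_0\in(0,1)$ and $C_0\ge1$ and assume the following.

- **B1)** For some $r_1\ge c_0\ell$, the discs with centers $y_j$ and radius $r_1$ are disjoint and contained in $S$, and $0<r\le(1-c_0)r_1$.
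- **B2)** There is a probability density $n\le C_0$ on $S$ such that $|M^{-1}\sum_j\varphi(y_j)-\int_S n\varphi|\le C_0M^{-2/5}$ for every $1$-Lipschitz function $\varphi$.
- **B3)** Releases occur at times $0=t_1<\dots<t_L$, where $L\le C_0$. Release $i$ adds $N_i\le C_0M$ molecules at independent positions with a probability density $p_i\le C_0$ supported in $x\le a/2$. Before time $0$, the cleft and the receptors are empty.

B1 permits arbitrarily small receptors as well as coverage of order one, such as $\rho=0.4$. B2 holds for regular arrays and also allows the receptors to occupy only part of the membrane. B3 allows several symbols, which matters because a saturating channel is not determined by its response to one release.

### B. Pre- and Postsynaptic Neurons

Free molecules perform independent reflected Brownian motions with generator $\Delta$. The boundary local time of a molecule is the limit of $\varepsilon^{-1}$ times the time it spends within distance $\varepsilon$ of the boundary. There are three reactions.

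- On $S_0$, a molecule is removed at rate $\kappa_r>0$ per unit local time.
- On a *vacant* receptor, a molecule binds at rate $\kappa_{a_0}>0$ per unit local time. An occupied receptor only reflects.
- A bound molecule dissociates at rate $\kappa_d>0$ and restarts at a uniformly distributed point of its receptor.

The last rule treats a receptor as a two-state unit that does not remember where the molecule attached. Let $\sigma_j\in\{0,1\}$ be the occupancy of receptor $j$. The received signal and the dissociation constant, i.e., the inverse affinity, are

$$B(t)=\sum_{j=1}^M\sigma_j(t),\qquad K=\frac{\kappa_d}{\rho\kappa_{a_0}}.\tag{1}$$

Throughout, $C$ denotes a positive constant that depends only on $a,S,\kappa_r,c_0,C_0$ and may change from line to line. The same applies to constants in $O(\cdot)$.

### C. Homogenized Channel

For an association coefficient $k>0$, let $Mu$ be the concentration of free molecules and $s$ the local fraction of occupied receptors. They satisfy

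$$\partial_tu=\Delta u\ \text{ in }\Omega,\qquad \partial_xu=\kappa_ru\ \text{ on }S_0,\qquad -\partial_xu=n\,\partial_ts\ \text{ on }S,\tag{2}$$

$$\partial_ts=k\,[\,u(1-s)-Ks\,]\ \text{ on }S.\tag{3}$$

The side faces reflect, both functions vanish before time $0$, and $u$ increases by $N_ip_i/M$ at time $t_i$. The output is $h_k(t)=M\int_Sns\,dy$, and the dissociation rate of this model is $kK$.

Picard iteration between the linear equation for $u$ and (3) gives a unique bounded weak solution. By comparison with constants,

$$0\le u\le C_0^3,\qquad 0\le s\le C_0^3/(C_0^3+K).\tag{4}$$

If $n\equiv1$ and the $p_i$ depend only on $x$, the model is one-dimensional and (3) has the form of the saturation boundary condition in [2]. Dropping the factor $1-s$ then gives the model of [1].

## III. Analytical Channel Model

### A. Effective Rate Constants

Consider a single receptor $\Gamma$ on the boundary of the half-space $x<a$. Let $w(X)\in[0,1]$ be the probability that a molecule started at $X$ ever binds to it. This function is harmonic, vanishes at infinity, and satisfies $\partial_xw=\kappa_{a_0}(1-w)\mathbf 1_\Gamma$ at $x=a$. Hence,

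$$w(X)=\int_\Gamma\frac{\kappa_{a_0}(1-w(y))}{2\pi|X-y|}\,dy.\tag{5}$$

A molecule that has just dissociated escapes with probability $\chi=(\pi r^2)^{-1}\int_\Gamma(1-w)$, which depends only on $\kappa_{a_0}r$. We define

$$\kappa_a=\chi\rho\kappa_{a_0},\qquad\text{so that}\qquad K\kappa_a=\chi\kappa_d.\tag{6}$$

The total flux $\int_\Gamma\kappa_{a_0}(1-w)$ equals $\kappa_a/M$. For $y\in\Gamma$, the average of $(2\pi|X-y|)^{-1}$ over $X\in\Gamma$ lies between $1/(4\pi r)$ and $1/(\pi r)$. Averaging (5) over $\Gamma$ therefore gives

$$\frac1{4\pi Mr}\le\frac1{\kappa_a}-\frac1{\rho\kappa_{a_0}}\le\frac1{\pi Mr}.\tag{7}$$

### B. Received Signal With Saturation

**Proposition 1.** *Assume B1–B3, and set $T=2+t_L+M(1+1/K)$ and $\Lambda=\log T$. For all $\kappa_{a_0},\kappa_d>0$,*

$$\sup_{t\ge0}\ \mathbb E\,\big|B(t)-h_{\kappa_a}(t)\big|\ \le\ C\,\Lambda^{1/2}M^{59/60}.\tag{8}$$

*The constant $C$ does not depend on $M$, $r$, $\kappa_{a_0}$, or $\kappa_d$.*

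*Proof:* See Appendices A–C. ∎

The error is $o(M)$ whenever $1/K$ and $t_L$ are at most $\exp(M^\gamma)$ for some $\gamma<1/30$. Apart from this, $r$, $\kappa_{a_0}$, and $\kappa_d$ may vary arbitrarily with $M$. In particular, (8) contains three regimes and all transitions between them.

- If $\kappa_{a_0}r\ll1$, then $\chi\approx1$, and the intrinsic mass-action law holds.
- If $r$ is of order $1/M$ and $\kappa_{a_0}r$ is not small, rebinding changes both rates at leading order.
- If $\rho$ is fixed and $\kappa_{a_0}r$ is not small, then $\kappa_a$ is of order $\sqrt M$, and binding is fast compared with diffusion across the cleft.

The estimate concerns the random signal itself, not only its mean.

### C. Channel Impulse Response

The bound (8) is informative when the signal is comparable to $M$. At the other extreme, for one molecule, a much sharper statement holds for periodic arrays.

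Let $S$ be tiled by $M$ squares of side $\ell$, each with a receptor of radius $r\le\ell/2$ at its center. Let $\kappa_{\rm per}$ be the *irreversible* trapping coefficient of this array. That is, we supply molecules uniformly on a plane $x=x_0$, let the receptors absorb without saturating, and divide the steady mean flux into $S$ by the mean concentration on $S$. Unlike (6), this coefficient includes the mutual screening of the receptors.

**Proposition 2.** *For this array, release one molecule at $x=x_0\le a/2$ with uniformly distributed lateral position. Let $h_{\rm lin}$ be the CIR of [1] with association coefficient $\kappa_{\rm per}$ and dissociation rate $K\kappa_{\rm per}$. For all $r\le\ell/2$ and $\kappa_{a_0},\kappa_d>0$,*

$$\sup_{t\ge0}\,|\mathbb EB(t)-h_{\rm lin}(t)|\le C\ell^3,\tag{9}$$

*where $C$ depends only on $a$ and $\kappa_r$.*

*Proof:* See Appendix D. ∎

In this setting, reversible homogenization requires no new computation. The factor $\kappa_{\rm per}/(\rho\kappa_{a_0})$ obtained for irreversible binding only has to be applied to $\kappa_d$ as well.

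## IV. Steady-State Calibration

Without re-uptake, a single molecule is bound with equilibrium probability $1/(1+aK)$, as follows from the stationary density (14) in the Appendix. A linear homogeneous boundary with coefficient $k$ and the intrinsic rate $\kappa_d$ gives $k/(k+a\kappa_d)$ [1]. Matching the two forces $k=\rho\kappa_{a_0}$ for every receptor radius. This is consistent with the value $0.984\,\rho\kappa_{a_0}$ fitted in [1].

We call $h_{\rm cal}=h_{\rho\kappa_{a_0}}$ the calibrated model. Its accuracy is governed by $\beta=Mr$, the parameter that also appears in the formula of Berg and Purcell [3].

**Proposition 3.** *Assume B1–B3.*

*(a) If $\beta\ge1$, then for all $\kappa_{a_0},\kappa_d>0$,*

$$\sup_{t\ge0}|h_{\kappa_a}-h_{\rm cal}|\le CM\Big(\frac{\log T'}{\beta}\Big)^{1/6},\qquad T'=2+t_L+\beta(1+1/K).\tag{10}$$

*(b) Let $n\equiv1$, $N_1\ge c_0M$, and $\beta,K\le C_0$. There is a constant $C$ such that $\rho\kappa_{a_0}\ge C$ implies $\sup_{t\le1}|h_{\kappa_a}-h_{\rm cal}|\ge M/C$.*

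*(c) Let $M\to\infty$ with $n\equiv1$, $N_1\ge c_0M$, $t_L\le C_0$, and $K$ fixed, so that $\kappa_d=K\rho\kappa_{a_0}$. Then*

$$\sup_{\kappa_{a_0}>0}\ \sup_{t\ge0}\ \frac{\mathbb E|B(t)-h_{\rm cal}(t)|}{M}\to0\quad\text{if and only if}\quad Mr\to\infty.$$

*Proof:* See Appendix E. ∎

The default parameters of [1] correspond to $\beta\approx21$ and $a=0.4$. By (7), the resistance neglected by calibration is then below 4% of the diffusive resistance $a$ of the cleft, in line with the good agreement reported there. For a receiver with small, highly reactive receptors and bounded $\beta$, the same procedure reproduces the equilibrium but misses a fixed fraction of the transient signal.

## V. Conclusions

We have derived a homogenized synaptic channel from Brownian molecules and individual saturable receptors. Under B1–B3, the approximation holds for sparse and dense arrays, for any binding speed, and for all times, with a logarithmic dependence on the affinity and the last release time. In general, both rate constants must be rescaled.

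The exponent in (8) has not been optimized and the constants have not been evaluated. Proposition 1 therefore identifies the correct model but does not certify its accuracy at a given realistic $M$. The sharp rate, the distribution of the noise, and clefts as thin as the receptor spacing are not treated here.

## Appendix

### A. Master Equation and A Priori Bounds

A configuration $\eta$ consists of $\sigma$ and the unordered positions $X_i$ of its $|\eta|$ free molecules. We write $\eta\pm X$ for adding or removing a free molecule, and $\eta+j$ for filling the vacant receptor $j$. Let $d\eta$ be counting measure in $\sigma$ times $\sum_m dX_1\cdots dX_m/m!$. Let $f=f_t$ be the density of the configuration, and set $\mu=M^{-1}\sum_i\delta_{X_i}$. By the definition of $d\eta$,

$$\mathbb E\sum_ig(\eta-X_i,X_i)=\iint g(\eta,X)f(\eta+X)\,dX\,d\eta.\tag{11}$$

Let $\mathfrak a(\varphi,\varphi')=\int_\Omega\nabla\varphi\cdot\nabla\varphi'+\kappa_r\int_{S_0}\varphi\varphi'$, and let $A$ be the associated operator. It is invertible because $\kappa_r>0$. Between releases, $f$ is the variational solution of the master equation (cf. [20]): for test functions $F$ of class $H^1$,

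$$\begin{aligned}\frac d{dt}\mathbb EF={}&\mathbb E\,\partial_tF-\int\mathfrak a\big(F(\eta+\cdot)-F(\eta),\,f(\eta+\cdot)\big)\,d\eta\\&-\kappa_{a_0}\int\sum_{j:\sigma_j=0}\int_{\Gamma_j}[F(\eta+y)-F(\eta+j)]\,[f(\eta+y)-MKf(\eta+j)]\,dy\,d\eta.\end{aligned}\tag{12}$$

The weak form of (2) is

$$\frac d{dt}\langle u+ns,\varphi\rangle=-\mathfrak a(u,\varphi),\tag{13}$$

where $u+ns$ is regarded as a measure on $\overline\Omega$.

For $\kappa_r=0$ and any $z>0$, (12) has the stationary solution

$$\psi_z(\eta)=(zM)^{|\eta|}(z/K)^{B(\eta)}.\tag{14}$$

After normalization, it describes a Poisson process of intensity $zM$ and independent receptors with occupancy probability $z/(z+K)$.

**Lemma 1.** *Let $J(X,t)=M^{-1}\int|\nabla_Xf_t(\eta+X)|\,d\eta$. For $0<\varepsilon\le a$,*

$$\int_0^\infty\mathbb E\mu_t(\Omega_\varepsilon)\,dt\le C\varepsilon,\tag{15}$$

$$\mathbb E\mu_t(\Omega_\varepsilon)\le C(\varepsilon+1/M),\qquad\mathbb EB(t)\le C(1+M/K),\tag{16}$$

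$$\int_0^T\!\!\int_{\Omega_\varepsilon}J\le C\sqrt{\Lambda\varepsilon}.\tag{17}$$

*Proof:* The function $\varphi=A^{-1}\mathbf 1_{\Omega_\varepsilon}$ depends only on $x$ and satisfies $0\le\varphi\le\varepsilon(a+1/\kappa_r)$. For $F=\sum_i\varphi(X_i)+B\varphi(a)$, the last term of (12) vanishes and $d\mathbb EF/dt=-M\mathbb E\mu(\Omega_\varepsilon)$. The releases increase $F$ by at most $CM\varepsilon$. This proves (15).

For (16), we couple the system to a larger one without re-uptake. Common molecules use the same paths and binding attempts, and each receptor uses the same dissociation clock and restart points. If a common molecule binds or is removed only in the smaller system, its copy continues independently. This preserves the inclusion of the free molecules and of the occupied receptors.

Except with probability $Ce^{-M/C}$, each release can be embedded in a Poisson process of intensity $2C_0^2M$. We add this process to the larger system and fill further receptors independently, so that its law remains of the form (14), with $z\le2C_0^3$. This proves (16).

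For (17), take $z=1/T$ and $H=\int f\log(f/\psi_z)\,d\eta$. Use $F=\log(f/\psi_z)$ in (12), which is justified by adding a constant inside the logarithm and letting it decrease to $0$. The two brackets in the last term have the same sign. Since $-\alpha\log(\alpha/\alpha')\le\alpha'$, the re-uptake term is at most $\kappa_rzM$. Thus,

$$\frac{dH}{dt}\le-\mathcal I+\kappa_rzM,\qquad\mathcal I=\iint\frac{|\nabla_Xf(\eta+X)|^2}{f(\eta+X)}\,dX\,d\eta.$$

Initially $H=0$, and Jensen's inequality gives $H\ge-zMa-M\log(1+z/K)\ge-CM$.

At release $i$, the set $\eta'$ of new molecules has density $N_i!\prod_{X\in\eta'}p_i(X)$. Merging $\eta$ and $\eta'$ maps the measure $\psi_z(\eta)(zM)^{|\eta'|}d\eta\,d\eta'$ to $2^{|\eta|}\psi_z(\eta)\,d\eta$. By the data processing inequality, $H$ increases by at most $CM+N_i\log(C_0N_iT/M)\le CM\Lambda$.

It follows that $\int_0^T\mathcal I\le CM\Lambda$. The Cauchy–Schwarz inequality and (15) now give (17). ∎

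**Lemma 2.** *For every $k>0$, $T'\ge2$, and $0<\varepsilon\le a$, the solution of (2), (3) satisfies*

$$\int_0^\infty\!\!\int_{\Omega_\varepsilon}u\le C\varepsilon,\qquad\int_0^\infty\!\!\int_Su\le C,\qquad\int_0^\infty h_k\le\frac{CM}K,\tag{18}$$

$$\int_0^{T'}\!\!\int_{\Omega_\varepsilon}|\nabla u|\le C\sqrt{\varepsilon\log T'},\qquad\int_0^{T'}\!\!\int_Sn|\partial_ts|\le C\sqrt{k\log T'}.\tag{19}$$

*Proof:* The first two bounds follow from (13) with $\varphi=A^{-1}\mathbf 1_{\Omega_\varepsilon}$ and $\varphi=x+1/\kappa_r$. Integrating (3) gives $K\int_0^ts\le\int_0^tu$ and hence the third.

Let $z=1/T'$ and $v(s)=Ks/(1-s)$, so that $\partial_ts=k(1-s)(u-v)$. The nonnegative functional

$$\int_\Omega\int_0^u\log(1+\alpha/z)\,d\alpha\,dX+\int_Sn\int_0^s\log(1+v(\alpha)/z)\,d\alpha\,dy$$

increases by at most $C\log T'$ at each release. Differentiating it between releases yields

$$\int_0^\infty\Big[\int_\Omega\frac{|\nabla u|^2}{u+z}+\int_Sn\,\partial_ts\,\log\frac{u+z}{v+z}\Big]dt\le C\log T',$$

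where both integrands are nonnegative. With (18), the Cauchy–Schwarz inequality gives the first bound in (19).

Where $\partial_ts>0$, we have $\partial_ts\le k(u-v)\le k(u+z)\log\frac{u+z}{v+z}$. The Cauchy–Schwarz inequality thus gives $\int_0^{T'}\!\int_Sn(\partial_ts)_+\le C\sqrt{k\log T'}$. Since $s\ge0$ starts from $0$, its total variation is at most twice its total increase. ∎

### B. Two Properties of the Receptors

The first property is algebraic. For $\delta>0$ and $Y,\bar Y\ge0$, define

$$\Psi(Y,\bar Y)=\frac{(Y-\bar Y)^2}{Y+\bar Y+\delta}.$$

**Lemma 3.** *We have $|\Psi_Y|,|\Psi_{\bar Y}|\le3$ and $0\le\Psi_{YY}\le8/\delta$. For $U,\bar U,\lambda\ge0$, let $R=UY-K(\lambda-Y)$ and $\bar R=\bar U\bar Y-K(\lambda-\bar Y)$. Then*

$$\Psi_YR+\Psi_{\bar Y}\bar R\ \ge\ (U-\bar U)(Y-\bar Y)-\delta|U-\bar U|.\tag{20}$$

*Proof:* Let $W=Y+\bar Y+\delta$ and $\theta=(Y-\bar Y)/W\in[-1,1]$. Then $\Psi_Y=2\theta-\theta^2$, $\Psi_{\bar Y}=-2\theta-\theta^2$, and $\Psi_{YY}=2(1-\theta)^2/W$. The left side of (20) is $2\theta(R-\bar R)-\theta^2(R+\bar R)$. Direct expansion gives

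$$2\theta(R-\bar R)=(U-\bar U)(Y-\bar Y-\delta\theta)+(U+\bar U+2K)\theta^2W.$$

Since $R+\bar R\le(U+\bar U+K)W$, (20) follows. ∎

If two vacancy levels evolve by $\partial_tY=-kR$ and $\partial_t\bar Y=-k\bar R$, then (20) says that $\Psi/k$ is a storage function for their difference, up to the term with $\delta$. This holds for all $k$ and $K$.

The second property absorbs the rapid rebinding near each receptor. Until the end of Appendix C, $k=\kappa_a$. We may assume that $M$ is large, since $|B-h_k|\le M$. Note that $r_1\le\ell$.

Let $w_j$ be the function (5) for $\Gamma_j$, multiplied by a smooth radial cutoff at scale $\ell$. The cutoff takes values in $[0,1]$, equals $1$ for $|X-y_j|\le(1-c_0/2)r_1$, and is supported in $|X-y_j|<r_1$. The functions $w_j$ have disjoint supports, and $\partial_xw_j=\kappa_{a_0}(1-w_j)\mathbf 1_{\Gamma_j}$ on $S$.

Set $\omega_j=(M/k)\Delta w_j$. The divergence theorem gives $\int_\Omega\omega_j=1$. The cutoff varies only at distance at least $\ell/C$ from $\Gamma_j$, so (5) gives $|\omega_j|\le C\ell^{-3}$. Define

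$$\Pi_j=\prod_i(1-w_j(X_i)),\qquad Y_j=(1-\sigma_j)\Pi_j,\qquad I_j=\frac1M\sum_i\omega_j(X_i)\,Y_j(\eta-X_i).$$

**Lemma 4.** *There are martingales $\mathcal M_j$ with vanishing cross-variations such that*

$$dY_j=-k(I_j-K\sigma_j\Pi_j)\,dt+d\mathcal M_j,\qquad Y_j(0)=1.\tag{21}$$

*With $m_j=\int_0^\infty\mathbb E\langle\mu,|\omega_j|\rangle\,dt$, we have*

$$\sum_jm_j\le CM,\qquad\sum_j\int_0^\infty\mathbb E(1-\Pi_j)\le CM\ell,\qquad\sum_j\mathbb E[\mathcal M_j]_t\le CMk.\tag{22}$$

*Moreover, $\int_0^\infty\mathbb EB\le CM(1+1/K)$.*

*Proof:* Itô's formula applies to $w_j$. To see this, mollify the bounded density in (5). The potentials converge uniformly, and the densities converge boundedly off the rim of $\Gamma_j$, which carries no local time.

Suppose that receptor $j$ is vacant. Reflection of a molecule on $\Gamma_j$ contributes $+\kappa_{a_0}Y_j$ per unit local time, and binding contributes $-\kappa_{a_0}Y_j$. These terms cancel, and the bulk term is $-kI_j$. If the receptor is occupied, dissociation contributes $\kappa_d\chi\Pi_j=kK\Pi_j$. Releases, re-uptake, and reactions at other receptors leave $Y_j$ unchanged. This proves (21). The cross-variations vanish because the supports are disjoint.

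We have $\sum_j\langle\mu,|\omega_j|\rangle\le C\ell^{-3}\mu(\Omega_\ell)$ and $\sum_j(1-\Pi_j)\le M\mu(\Omega_\ell)$. Thus, (15) gives the first two bounds in (22). Taking expectations in (21) yields

$$\mathbb E(1-Y_j(t))+kK\int_0^t\mathbb E\,\sigma_j\Pi_j\le km_j.$$

Itô's formula for $(1-Y_j)^2$ then gives

$$\mathbb E[\mathcal M_j]_t\le\mathbb E(1-Y_j(t))+2k\int_0^t\mathbb E(|I_j|+K\sigma_j\Pi_j)\le5km_j.$$

The last claim follows from $\sigma_j\le\sigma_j\Pi_j+(1-\Pi_j)$. ∎

### C. Proof of Proposition 1

Set $\delta=M^{-1/10}$, so that $\ell=\delta^5$. If $K>1/\delta$, then $\mathbb EB$ and $h_k$ are at most $CM\delta$ by (16) and (4).

After $t_L$, the total number of molecules is nonincreasing in both models. Its expected time integral is at most $CM(1+1/K)$ by (15), (18), and Lemma 4. Hence, $\mathbb EB(t)$ and $h_k(t)$ are at most $C$ for $t\ge T$. It remains to treat $K\le1/\delta$ and $t\le T$.

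**1) Smoothing.** The normalized eigenfunctions $e_\alpha$ of $A$ are uniformly bounded products of three cosines, with wave vector $\alpha$ and eigenvalue $|\alpha|^2\ge1/C$. The factor in $x$ is $\cos(\alpha_1(a-x))$. Fix a smooth even probability density $\vartheta$ supported in $[-1,1]$, let $\hat\vartheta$ be its Fourier transform, and put $\vartheta_\delta=\delta^{-1}\vartheta(\cdot/\delta)$. Define

$$Pe_\alpha=\prod_{i=1}^3\hat\vartheta(\delta\alpha_i)^2\,e_\alpha,\qquad G=A^{-1}P.$$

Then $0\le P\le1$ as an operator. Summing the eigenfunction series shows that derivatives of order $i\le2$ of the kernels of $G$ and $P$ are bounded by $C\delta^{-1-i}$ and $C\delta^{-3-i}$, respectively.

Let $q(y,y')$ be the symmetric stochastic kernel on $S$ given by convolution with $\vartheta_\delta\otimes\vartheta_\delta$ after even reflection at the edges. We use the same letter for the operator. For $y\in S$, set

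$$\phi_y(x,y')=2(\vartheta_\delta*\vartheta_\delta)(a-x)\,q(y,y').$$

This is a probability density bounded by $C\delta^{-3}$. It is supported in a box $Q_y\subset\Omega_{2\delta}$ adjacent to $y$, with sides between $\delta$ and $2\delta$. Testing against each $e_\alpha$ shows that

$$P(y',X)=\int_Sq(y',y)\phi_y(X)\,dy\qquad\text{for }y'\in S.\tag{23}$$

The local concentrations $U(y)=\langle\mu,\phi_y\rangle$ and $\bar U(y)=\langle u,\phi_y\rangle$ satisfy, by (15) and (18),

$$U,\bar U\le C\delta^{-3},\qquad\int_0^\infty\!\!\int_S\mathbb E(U+\bar U)\le C.\tag{24}$$

Let $n_M(y)=M^{-1}\sum_jq(y,y_j)$ and $\lambda=\min(n_M,qn)\le C_0$. By B2, $|n_M-qn|\le CM^{-2/5}\delta^{-3}=C\delta$. Define the weights

$$q_j(y)=\frac{\lambda(y)}{n_M(y)}\frac{q(y,y_j)}M,\qquad\bar q(y,y')=\frac{\lambda(y)}{(qn)(y)}\,q(y,y')n(y'),$$

which are set to zero where $\lambda=0$. Both have total mass $\lambda(y)$. Also, $q_j\le C\delta^{-2}/M$ and $\int_Sq_j\le1/M$. The local vacancy levels are

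$$Y(y)=\sum_jq_j(y)Y_j,\qquad\bar Y(y)=\int_S\bar q(y,y')(1-s(y'))\,dy'.$$

The next two steps produce the quantity

$$\Xi(t)=\int_0^t\!\!\int_S\mathbb E\big[(U-\bar U)(Y-\bar Y)\big]$$

with opposite signs.

**2) Energy in the cleft.** Let $b=M^{-1}\sum_j\sigma_j\delta_{y_j}$ and $\nu=\mu+b-u-ns$. The total variation of $\nu$ is at most $C$.

Define a map $\Phi$ on $\overline\Omega$ as follows. Around each $y_j$, it collapses the half-ball of radius $r$ to $y_j$ and stretches the radii $[r,r_1]$ linearly onto $[0,r_1]$. Elsewhere, it is the identity. It is $C$-Lipschitz and moves points by at most $\ell$. Let $\nu^\Phi$ be $\nu$ with every $X_i$ replaced by $\Phi(X_i)$, and put

$$\mathcal E=\tfrac12\langle\nu^\Phi,G\nu^\Phi\rangle.$$

Binding and dissociation do not change $\mathcal E$. Hence, the last term of (12) vanishes for $F=\mathcal E$, however large the rate constants are. Furthermore,

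$$M[\mathcal E(\eta+X)-\mathcal E(\eta)]=(G\nu^\Phi_\eta)(\Phi X)+\frac{G(\Phi X,\Phi X)}{2M}=(G\nu_\eta)(X)+\epsilon_\eta(X).$$

The kernel bounds give $|\epsilon_\eta|\le C\delta$ and $|\nabla\epsilon_\eta|\le C(\delta+\delta^{-2}\mathbf 1_{\Omega_\ell})$. There are four contributions to the evolution of $\mathbb E\mathcal E$.

- Since $AG=P$, (11) shows that $G\nu_\eta$ contributes $-\mathbb E\langle\mu,P\nu\rangle+O(\delta^{-3}/M)\,\mathbb E\mu(\Omega)$ to (12).
- The time integral of the contribution of $\epsilon_\eta$ is at most $C(\delta\sqrt\Lambda+\delta^{-2}\sqrt{\Lambda\ell}+\delta)\le C\sqrt{\Lambda\delta}$. Here, we use (17) and the fact that at most $CM$ molecules are removed.
- By (13), $\partial_t\mathcal E=\langle u,P\nu^\Phi\rangle=\langle u,P\nu\rangle+O(\ell\delta^{-4})\int_\Omega u$.
- A release adds an independent centered measure to $\nu^\Phi$ and increases $\mathbb E\mathcal E$ by at most $C/(\delta M)$.

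By (15) and (18), all errors together are at most $C\sqrt{\Lambda\delta}$. Since $P\ge0$, (23) gives

$$-\langle\mu-u,P\nu\rangle\le-\langle\mu-u,P(b-ns)\rangle=-\int_S(U-\bar U)\,q(b-ns)\,dy.$$

The definitions of the weights imply

$$|q(b-ns)-(\bar Y-Y)|\le C\delta+\sum_jq_j(1-\Pi_j).$$

By (22) and (24), replacing $q(b-ns)$ by $\bar Y-Y$ costs at most $C(\delta+\delta^{-3}\ell)$ after integration. We conclude that

$$\mathbb E\mathcal E(t)\le\Xi(t)+C\sqrt{\Lambda\delta}.\tag{25}$$

**3) Storage in the receptors.** Let $V=k^{-1}\int_S\Psi(Y,\bar Y)\,dy$. Then $V\ge0$ and $V(0)=0$, and releases leave $V$ unchanged. By (21), Itô's formula, and $\Psi_{YY}\le8/\delta$,

$$\mathbb EV(t)\le-\int_0^t\!\!\int_S\mathbb E\Big[\Psi_Y\sum_jq_j(I_j-K\sigma_j\Pi_j)-\Psi_{\bar Y}\frac{\partial_t\bar Y}k\Big]+\frac4{k\delta}\int_S\sum_jq_j^2\,\mathbb E[\mathcal M_j]_t.\tag{26}$$

By (22), the last term is at most $C\delta^{-3}/M$. We now replace the bracket by $\Psi_YR+\Psi_{\bar Y}\bar R$, with $R$ and $\bar R$ as in Lemma 3.

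*Dissociation.* We have $\sum_jq_j\sigma_j\Pi_j=\lambda-Y-\sum_jq_j(1-\Pi_j)$. Dropping the last sum costs at most $CK\ell\le C\delta$.

*Association.* For fixed $y$ and $t$, define

$$g_j(X)=\frac1M\int\Psi_Y(\eta)\,Y_j(\eta)\,f(\eta+X)\,d\eta,\qquad\text{so that}\qquad|\nabla g_j|\le3J.$$

Adding a free molecule changes at most one $Y_j$. It therefore changes $\Psi_Y$ and the product $Y\Psi_Y$ by at most $C\delta^{-3}/M\le C\delta$. By (11),

$$\Big|\mathbb E[\Psi_YI_j]-\int\omega_jg_j\Big|\le C\delta\,\mathbb E\langle\mu,|\omega_j|\rangle,\qquad\Big|\mathbb E[\Psi_YUY]-\sum_jq_j\int\phi_yg_j\Big|\le C\delta\,\mathbb EU.$$

By (22) and (24), these errors contribute at most $C\delta$ to (26).

If $q_j(y)\ne0$, then $\omega_j$ and $\phi_y$ are supported in the convex set $O_j=\Omega\cap\{|X-y_j|<4\delta\}$. Integration along line segments, as in [21, Lemma 7.16], gives for almost every $X\in O_j$

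$$\Big|g_j(X)-\int\phi_yg_j\Big|\le\frac{(8\delta)^3\|\phi_y\|_\infty}3\int_{O_j}\frac{|\nabla g_j(X')|}{|X-X'|^2}\,dX'.$$

We integrate against $|\omega_j|$ and use $\int\omega_j=1$ to obtain

$$\Big|\int(\omega_j-\phi_y)g_j\Big|\le C\int_{\Omega_{4\delta}}\frac{J(X')}{(\ell+|X'-y_j|)^2}\,dX'.$$

By B1, at most $C4^m$ centers lie within distance $2^m\ell$ of any point. Hence, $M^{-1}\sum_j(\ell+|X'-y_j|)^{-2}\le C\log M$. Using $\int_Sq_j\le1/M$ and (17), the total cost of replacing $\sum_jq_jI_j$ by $UY$ is at most $C\sqrt{\Lambda\delta}\log M$.

*Deterministic term.* By (3),

$$-\frac{\partial_t\bar Y}k=\bar R+\int_S\bar q(y,y')\,(u(y')-\bar U(y))(1-s(y'))\,dy'.$$

The $L^1$ trace and Poincaré inequalities on $Q_y$ bound the last integral in absolute value by $C\delta^{-2}\int_{Q_y}|\nabla u|$. By (19), its total cost is at most $C\int_0^T\!\int_{\Omega_{2\delta}}|\nabla u|\le C\sqrt{\Lambda\delta}$.

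After these replacements, (20), (24), and $\log M\le\Lambda$ yield

$$\mathbb EV(t)\le-\Xi(t)+C\Lambda^{3/2}\delta^{1/2}.\tag{27}$$

**4) The received signal.** Adding (25) and (27) cancels $\Xi$. Thus, $\mathbb E\mathcal E(t)\le C\varepsilon^3$, where

$$\varepsilon=\Lambda^{1/2}\delta^{1/6}=\Lambda^{1/2}M^{-1/60}\ge2\delta.$$

If $\varepsilon>a/3$, then (8) is trivial. Otherwise, let $\zeta(x)$ equal $1$ on $\Omega_\varepsilon$, vanish outside $\Omega_{2\varepsilon}$, and be linear in between, so that $\mathfrak a(\zeta,\zeta)=1/\varepsilon$.

Comparing eigenfunction coefficients shows that $P\zeta$ is the convolution of $\vartheta_\delta*\vartheta_\delta$ with the even extension of $\zeta$ across $x=a$. It takes values in $[0,1]$, equals $1$ on $S$, and vanishes outside $\Omega_{3\varepsilon}$. Therefore,

$$\frac{|B-h_k|}M\le|\langle\nu^\Phi,P\zeta\rangle|+\mu(\Omega_{3\varepsilon})+\int_{\Omega_{3\varepsilon}}u.$$

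The Cauchy–Schwarz inequality in the eigenbasis gives $|\langle\nu^\Phi,P\zeta\rangle|^2\le2\mathcal E/\varepsilon$. Together with (16) and (4), this shows that each of the three terms has expectation at most $C\varepsilon$. ∎

### D. Proof of Proposition 2

**1) Exact reduction.** Let $p$ be the Laplace variable, with $\operatorname{Re}p>0$. Consider the one-dimensional cleft with re-uptake and without receptors. Its Green's function at $x=a$, for a source at $x'$, is

$$\Theta(p,x')=\frac{\sqrt p\cosh(x'\sqrt p)+\kappa_r\sinh(x'\sqrt p)}{\sqrt p\,[\sqrt p\sinh(a\sqrt p)+\kappa_r\cosh(a\sqrt p)]}.$$

We have $|\Theta(p,x_0)|\le Ce^{-\sqrt{|p|}/C}$. The eigenfunction expansion gives $\tau(p):=\Theta(p,a)=\sum_mc_m/(\alpha_m^2+p)$, with $c_m>0$.

Let $\tilde h$ be the transform of $\mathbb EB$, and let $g(y)$ be the transform of the net flux density into $S$, so that $\int_Sg=p\tilde h$. By symmetry, $g$ is periodic with wave vectors $\xi\in(2\pi/\ell)\mathbb Z^2$. Let $\mathcal T_p$ annihilate constants and multiply the mode $\xi\ne0$ by $\tau_\xi(p)=\tau(|\xi|^2+p)$. The transformed concentration on $S$ is

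$$\tilde u=\Theta(p,x_0)-p\tau(p)\tilde h-\mathcal T_pg.$$

On the receptors, $g=\kappa_{a_0}(\tilde u-K\tilde h)$, and elsewhere $g=0$.

Let $g_p$ be supported on the receptors, with $\int_Sg_p=1$, and such that $(1/\kappa_{a_0}+\mathcal T_p)g_p$ equals a constant $Z(p)$ on them. Existence and uniqueness are shown below. Then $g=p\tilde hg_p$, and

$$\tilde h(p)=\frac{\Theta(p,x_0)}{K+p\tau(p)+pZ(p)}.\tag{28}$$

The steady irreversible problem leads to the same equation for $g_0$. Hence, $Z(0)=1/\kappa_{\rm per}$ and $g_0\ge0$, so the Fourier coefficients satisfy $|\hat g_0|\le1$. For a homogeneous boundary, the same calculation shows that $\tilde h_{\rm lin}$ is (28) with $Z(0)$ in place of $Z(p)$.

**2) Estimate of $Z$.** By conjugation, we may assume $\operatorname{Im}p\ge0$. We repeatedly use that complex numbers $v_i$ in a common quadrant satisfy $|\sum_iv_i|\ge\sum_i|v_i|/\sqrt2$. For periodic $L^2$ functions supported on the receptors, define

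$$\mathcal Q_p(g,g')=\frac1{\kappa_{a_0}}\int_Sg\,\overline{g'}+\sum_{\xi\ne0}\tau_\xi(p)\,\hat g(\xi)\overline{\hat g'(\xi)}.$$

Let $\|g\|_p^2$ be $\mathcal Q_p(g,g)$ with $|\tau_\xi|$ in place of $\tau_\xi$. All $\tau_\xi(p)$ have argument in $[-\arg p,0]$, so $|\mathcal Q_p(g,g)|\ge\|g\|_p^2/\sqrt2$. The Lax–Milgram theorem on the functions of mean zero now gives a unique $g_p$. Moreover, $Z(p)=\mathcal Q_p(g_p,g_p)$ has argument in $[-\arg p,0]$.

Put $d_\xi=\tau_\xi(p)-\tau_\xi(0)$. The series for $\tau$ gives

$$|d_\xi|\le C|p||\xi|^{-2}|\tau_\xi(p)|,\qquad|\tau_\xi(p)|\le\tau_\xi(0)\le C/|\xi|.$$

The difference $e=g_p-g_0$ has mean zero, so $\mathcal Q_p(e,e)=-(\mathcal Q_p-\mathcal Q_0)(g_0,e)$. Thus, $\|e\|_p^2\le\sqrt2\sum|d_\xi||\hat e(\xi)|$, and the Cauchy–Schwarz inequality yields $\sum|d_\xi||\hat e(\xi)|\le\sqrt2\sum|d_\xi|^2/|\tau_\xi(p)|$. Since $Z(p)-Z(0)=(\mathcal Q_p-\mathcal Q_0)(g_p,g_0)$,

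$$|Z(p)-Z(0)|\le C\sum_{\xi\ne0}\big(|p||\xi|^{-3}+|p|^2|\xi|^{-5}\big)\le C\ell^3|p|(1+|p|).$$

**3) Inversion.** The terms $K$, $p\tau(p)$, $pZ(p)$, and $pZ(0)$ all have argument in $[0,\arg p]$. The denominators of $\tilde h$ and $\tilde h_{\rm lin}$ therefore have modulus at least $|p\tau(p)|/\sqrt2\ge|p|/(C(1+|p|))$. It follows that

$$|\tilde h-\tilde h_{\rm lin}|\le C\ell^3(1+|p|)^3e^{-\sqrt{|p|}/C}.$$

Inverting along $\operatorname{Re}p=\gamma$ and letting $\gamma\downarrow0$ proves (9). ∎

### E. Proof of Proposition 3

Let $(u,s)$ and $(u_0,s_0)$ solve (2), (3) with $k=\kappa_a$ and $k_0=\rho\kappa_{a_0}$, respectively. Set $d=1/k-1/k_0$. By (7), $0<d\le\min\{1/k,1/\beta\}$.

**(a)** Let $\nu=u-u_0+n(s-s_0)$, $Y=1-s$, and $\bar Y=1-s_0$. The releases do not change $\nu$. By (13),

$$\frac d{dt}\tfrac12\langle\nu,A^{-1}\nu\rangle=-\langle\nu,u-u_0\rangle\le\int_Sn\,(u-u_0)(Y-\bar Y).$$

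Lemma 3 applies pointwise with $\lambda=1$, $U=u$, and $\bar U=u_0$, so that $R=\partial_ts/k$ and $\bar R=\partial_ts_0/k_0$. For every $\delta>0$, it gives

$$\frac{\partial_t\Psi}{k_0}=-\Psi_YR-\Psi_{\bar Y}\bar R+d\,\Psi_Y\partial_ts\le-(u-u_0)(Y-\bar Y)+\delta|u-u_0|+3d|\partial_ts|.$$

We integrate this against $n$, add it to the previous inequality, integrate in time, and let $\delta\downarrow0$. By (19), for $t\le T'$,

$$\langle\nu,A^{-1}\nu\rangle\le Cd\sqrt{k\log T'}\le C\varepsilon^3,\qquad\varepsilon=(\beta^{-1}\log T')^{1/6}.$$

If $\varepsilon>a/3$, the claim is trivial. Otherwise, testing $\nu$ against the function $\zeta$ of Appendix C and using (4) gives (10) for $t\le T'$. For $t\ge T'$, (18) and the monotonicity of the total mass bound both outputs by $CM/\beta$.

**(b)** Write $\bar u=\int_Su$ and $\bar s=\int_Ss$, and likewise for the second solution. Since $n\equiv1$, the lateral average of $u$ solves the one-dimensional diffusion equation with outflux $\partial_t\bar s$ at $x=a$. Duhamel's formula gives

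$$\int_0^t\bar u=\int_0^tu_*-\int_0^t\Upsilon(t-t')\,\bar s(t')\,dt',\tag{29}$$

and the same holds for $(\bar u_0,\bar s_0)$. Here, $u_*$ is the value of $\bar u$ without receptors, and $\Upsilon$ is the one-dimensional heat kernel at $(a,a)$. We have $0\le\Upsilon(t)\le Ct^{-1/2}$ for $t\le1$, and $\int_0^1u_*\ge1/C$ because $N_1\ge c_0M$.

Let $\varepsilon=\sup_{t\le1}|\bar s-\bar s_0|+1/k_0$. Equation (3) can be written as $u_0=\partial_ts_0/k_0+(K+u_0)s_0$. With (4) and $K\le C_0$, it gives for $t\le1$

$$\int_0^t\bar u_0\le\frac1{k_0}+C\int_0^t\bar s_0\le C\varepsilon+C\int_0^t\bar s.\tag{30}$$

By (7), $k\le4\pi\beta\le C$. Equations (3), (29), and (30) then imply

$$\bar s(t)\le k\int_0^t\bar u\le C\varepsilon+C\int_0^t\bar s.$$

Gronwall's inequality yields $\bar s,\bar s_0\le C\varepsilon$ on $[0,1]$. Now (30) and (29) give $1/C\le\int_0^1u_*\le C\varepsilon$. For sufficiently large $k_0$, this proves (b).

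**(c)** If $\beta\to\infty$, combine (a) with Proposition 1. Otherwise, $\beta$ is bounded along a subsequence. We enlarge $C_0$ so that (b) applies and choose $\kappa_{a_0}$ large enough for each $M$. By (b) and Proposition 1, the normalized error stays bounded away from zero along this subsequence. ∎
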